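# Reconstruction of Source Records from the Hyperparameter Search in Federated Covariate Shift Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the federated covariate shift adaptation algorithm of Xu, Cui, Xu and Cheng, a source keeps its records and sends the target one fitted model per candidate hyperparameter. We ask how much of this search can be reported before the records are determined. When the hyperparameter is the flattening exponent of the importance weights, $n+1$ linear models almost surely determine all $n$ training records, and $n-1$ do not. If the model has $p$ coefficients and the density ratio has $q$ unknown parameters, both counts increase by $\lceil q/p\rceil$. For rounded least squares fits, we find the exact limiting error with which a target that knows the features can reconstruct the outputs, and hence the critical number of bits. If a ridge penalty is also tuned, slightly more than twice as many bits let a polynomial-time algorithm recover features and outputs together to very high accuracy. For polynomial log-ratios, this factor of two is optimal up to $1+O(1/p)$.

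**Keywords:** Federated learning; covariate shift; importance weighting; data reconstruction.

**AMS Subject Classification:** 62J05, 62J07, 68P27

## 1. Introduction

Importance weighting corrects covariate shift by multiplying each training loss by the ratio $r(x)$ of the target and source densities. To control the variance, the ratio is usually flattened to $r(x)^t$, and the exponent $t\in[0,1]$ is tuned, often together with a ridge penalty, see Refs. 2 and 3.

The federated covariate shift adaptation (FedCSA) algorithm of Xu *et al.* [1] performs such tuning for hospitals that must not disclose patient records. The target selects the hyperparameter only after the sources have replied, so every source transmits a fitted model for every candidate value. The real data analysis of Ref. 1 tunes a ridge penalty in one experiment and a flattening parameter in the other.

These two choices look equally harmless, since each report is a short vector of regression coefficients. Indeed, all ridge fits are functions of a single matrix of second moments. The flattening exponent, however, reweights the records differently at each value. In this paper, we ask how many flattened fits determine the training set, and to how many bits they must be reported.

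**Related Work.** Linear reconstruction attacks recover one secret attribute when the others are known, see Refs. 4–6. Balle *et al.* [7] recover one record from a generalized linear model when all other records are known. Like them, we use the intercept to fix the scale of a record. Bertran *et al.* [8] attack a deleted record using two fits, and Cairney-Leeming *et al.* [9] find a sharp transition for reconstructing one record under differential privacy. Papernot and Steinke [10] study the privacy cost of selecting a hyperparameter.

Another line of work reconstructs whole training sets from large nonlinear models, see Ref. 11. Shen *et al.* [12] study identifiability for neural networks. Iurada *et al.* [13] propose that $n$ records in dimension $d$ can be reconstructed once the number of parameters greatly exceeds $nd$. They prove part of this for random features with $n=O(d)$, given the span of the training features. Our models are linear, $n$ may be arbitrarily large relative to $d$, and the threshold is located to within one report.

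Four existing ideas are relevant to our proofs. Sontag [14] shows that $2N+1$ generic experiments identify $N$ identifiable analytic parameters; our count is smaller by a factor of about $2p$. The relation between weighted fits and exact fits to subsets is classical, see Ref. 15. The last step of our algorithm is the matrix pencil method [16]. Chen *et al.* [17] bound the least singular value of Gaussian block Krylov matrices. For random nodes their bound is $n^{-O(n)}$, whereas our sharp constant rests on a bound $e^{-O(n)}$ for features that depend on the nodes.

**Contributions.** We obtain the following results.

- We determine, to within one, the number of flattened fits that identify the training set, for a general analytic convex loss and ratio model.
- We determine the exact limiting error of output reconstruction as a function of the precision of the reports.
- We give a polynomial-time algorithm that needs no knowledge of the features or weights, with a nearly matching lower bound on the precision.

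Sec. 2 states the setting and results, Sec. 3 evaluates them for the designs of Ref. 1, and Sec. 4 concludes. All proofs are in the appendix.

## 2. Method

### 2.1. Disclosure setting

Fix one source, with training records $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i=1,\dots,n$, where $d\ge1$. Write
$$p=d+1,\qquad a_i=(1,x_i)\in\mathbb R^p,\qquad \ell_i=\log\hat r(x_i),$$
where $\hat r>0$ is the density ratio used by the source. We assume that $n\ge p+1$ and that the target knows $n$. The *report* at exponent $t$ is the flattened fit of Ref. 2,
$$\omega(t)=\underset{\omega\in\mathbb R^p}{\arg\min}\ \sum_{i=1}^n e^{t\ell_i}\rho(y_i-a_i^\top\omega).$$
FedCSA also transmits validation scores. Our reconstructions do not use them, and our impossibility results concern the fitted models alone.

**Assumption 1.** The loss $\rho$ is real-analytic, and $\psi=\rho'$ satisfies $\psi(0)=0$ and $\psi'>0$.

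**Assumption 2.** The records range over $\mathcal X\times\mathcal Y$, and $\ell=(\ell_1,\dots,\ell_n)$ is a known real-analytic function of $x_1,\dots,x_n$ and an unknown $\alpha\in\mathcal A\subset\mathbb R^q$. The sets $\mathcal X,\mathcal Y,\mathcal A$ are open and connected. The derivative of $(\ell_i-\ell_1)_{i\ge2}$ in $\alpha$ has rank $q$ somewhere, and no nontrivial integer combination of these differences vanishes identically.

Assumption 1 covers the square, log-cosh and pseudo-Huber losses. Assumption 2 covers:

- a known nonconstant analytic ratio, with $q=0$;
- an unknown positive combination of $J\le n$ distinct known Gaussian kernels, with $q=J-1$ after removing the irrelevant scale;
- completely unknown weights, with $q=n-1$.

### 2.2. Determination of the records

#### 2.2.1. Exact reports

Let $\xi=((x_i,y_i)_{i\le n},\alpha)$ collect the unknowns, and put
$$m_0=n+\lceil q/p\rceil .$$

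**Theorem 1.** *Under Assumptions 1 and 2, the following hold for almost every $\xi$ and almost every $(t_1,\dots,t_m)\in[0,1]^m$.*

(i) *If $m<m_0$, a continuum of different training sets produces the reports $\omega(t_1),\dots,\omega(t_m)$.*

(ii) *If $m=m_0$, the parameters that produce these reports form a discrete set.*

(iii) *If $m>m_0$, every parameter that produces these reports has the same records as $\xi$, up to order.*

Thus part (iii) holds with probability one if $\xi$ has a density and the exponents are chosen by random search. The uniqueness is global, and the target need not know any record in advance.

The reason is that rationally independent log-weights make the curve $t\mapsto(e^{t\ell_i})_i$ as informative as freely chosen weights. In the rank computation, the target may therefore act as if it could request the fit to any subset of the records.

The form of the weights matters. For the square loss, all fits with weights $1-t+t\hat r(x_i)$ and any ridge penalty depend on two moment matrices, that is, on at most $p(p+3)$ numbers. When $n>p+3$, the dimension count behind part (i) shows that no number of those fits determines the records.

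#### 2.2.2. Rounded reports

We now take the square loss and allow a penalty $\lambda|\omega|^2$. For $(t,\lambda)\in[0,1]^2$, the fit is
$$\omega(t,\lambda)=(A(t)+\lambda I)^{-1}B(t),\qquad M(t)=[A(t),B(t)]=\frac1n\sum_{i=1}^n e^{t\ell_i}a_i\,[a_i^\top,y_i].\tag{1}$$
The source rounds each coordinate to the nearest multiple of $2^{-b}$ and reports the result $\hat\omega(t,\lambda)$. We fix $d$ and let $n\to\infty$ with
$$\frac{b}{n\log_2 n}\to\beta\in[0,\infty).$$
"With high probability" means with probability tending to one.

**Assumption 3.** The $x_i$ are i.i.d. with a bounded density on a bounded set. Also $\ell_i=g(x_i)$ and $y_i=f(x_i)+\varepsilon_i$, where $f,g$ are fixed and bounded on that set, $g$ is nonconstant, and the $\varepsilon_i$ are i.i.d. $N(0,1)$ and independent of the features.

If $g$ is affine, let $\bar a_i$ be $a_i$ with one feature on which $g$ depends deleted, and put $\nu=p-1$. Otherwise let $\bar a_i=a_i$ and $\nu=p$.

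**Assumption 4.** For some $C,\theta>0$ and all $\eta>0$,
$$\sup_s\mathbb P(|\ell_1-s|\le\eta)\le C\eta^\theta,\qquad \mathbb E\sup_{|v|=1}\mathbb P(|v^\top\bar a_1|\le\eta\mid\ell_1)\le C\eta^\theta .$$

For nonaffine $g$, the second condition says that the level sets of the ratio are not flat. Sec. 3 verifies the assumption in two cases.

**Definition 1.** An *admissible grid* is a set of at most $e^n$ pairs $(t,\lambda)\in[0,1]^2$ chosen independently of the data. The *standard grid* pairs $4n$ independent uniform exponents with the penalties $\lambda_l=l/p$, $l=0,\dots,p$.

**Theorem 2.** *Under Assumptions 3 and 4, suppose that the target knows $f$, $g$ and $x_1,\dots,x_n$.*

(i) *On any admissible grid, every estimate $\hat y$ of the outputs satisfies*
$$n^{-1}|\hat y-y|^2\ge(1-\nu\beta)_+-o_P(1).$$

(ii) *On the standard grid, an estimate using only the reports with $\lambda=0$ satisfies*
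$$n^{-1}|\hat y-y|^2=(1-\nu\beta)_++o_P(1).$$
*If $\beta>1/\nu$, it satisfies $|\hat y-y|\le n^{-cn}$ with high probability, for some $c>0$.*

The guess $\hat y_i=f(x_i)$ has limiting error one. At this scale, each additional $\log_2n$ bits therefore discloses the equivalent of $\nu$ outputs, and disclosure is complete at $b\sim n\log_2n/\nu$.

### 2.3. Reconstruction algorithm

We next consider a target that knows neither the features nor the weights. By (1),
$$M(t)\binom{\omega(t,\lambda)}{-1}=-\lambda\,\omega(t,\lambda).\tag{2}$$
Varying $\lambda$ thus reveals $M(t)$. The derivatives of $M$ at zero are moments of the records, which a matrix pencil separates.

**Algorithm 1. Reconstruction of the source records**

**Input:** $n$, $\nu$ and the reports on the standard grid.

1. For each exponent $t$, form the square matrix $\hat U(t)$ with columns $(\hat\omega(t,\lambda_l),-1)$. Keep the $3n$ exponents with the largest $|\det\hat U(t)|$.
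2. At these exponents, compute $\hat M(t)=-[\lambda_l\hat\omega(t,\lambda_l)]_{l=0}^p\,\hat U(t)^{-1}$ and symmetrize its left $p\times p$ block.
3. Interpolate $\hat M$ by a polynomial of degree less than $3n$. Let $[\hat A_j,\hat B_j]$ be $n$ times its $j$th derivative at zero.
4. Put $k=\lfloor n/\nu\rfloor+1$. For $0\le j,j'<k$, form the block matrices $\hat H_0=(\hat A_{j+j'})$ and $\hat H_1=(\hat A_{j+j'+1})$, and stack the blocks $[\hat A_j,\hat B_j]$ into $\hat T$.
5. Let the columns of $E$ be the top $n$ eigenvectors of $\hat H_0$, scaled so that $E^\top\hat H_0E=I$. Compute orthonormal eigenvectors $o_1,\dots,o_n$ of $E^\top\hat H_1E$.

**Output:** the rows $o_i^\top E^\top\hat T$, each divided by its first entry, as estimates of the rows $(1,x_i,y_i)$.

The algorithm uses linear systems and two symmetric eigenvalue problems of size $O(n)$, so it runs in polynomial time.

**Theorem 3.** *Let Assumptions 3 and 4 hold.*

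(i) *If $\beta>2/\nu$, then for some $c>0$, with high probability Algorithm 1 recovers all records within $n^{-cn}$, up to order.*

(ii) *If $g$ is a polynomial and $\beta<2/(p+3)$, then for every $c>0$, every procedure on an admissible grid achieves this with probability tending to zero, even if it knows $f$ and $g$.*

Since $\nu\ge p-1$, the two bounds differ by a factor of at most $(p+3)/(p-1)$. For large $p$, not knowing the features therefore doubles the precision needed for this accuracy.

## 3. Examples

The simulations of Ref. 1 use two Gaussian designs with $d=10$. We truncate them to a common bounded set and use the true ratios. Because the features are bounded, for small $\eta$ the event $|v^\top\bar a_1|\le\eta$ confines them to a slab of width $O(\eta)$.

**Case 1: unequal isotropic variances.** Here $g(x)=c_0+c_1|x-x_0|^2$ with $c_1\ne0$. A shell $|g-s|\le\eta$ has probability $O(\eta)$. A slab of width $O(\eta)$ meets a sphere of bounded radius in area $O(\sqrt\eta)$. Integration over the radius gives Assumption 4 with $\nu=11$. The threshold in Theorem 2 is $\beta=1/11$, and that in Theorem 3 lies in $[1/7,2/11]$.

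**Case 2: a mean shift.** Here $g$ is affine, and $\ell_1$ and the retained features have a bounded joint density on a bounded set. Fubini's theorem gives Assumption 4 with $\nu=10$. The first threshold is $1/10$, and the second lies in $[1/7,1/5]$.

The Parkinson's data of Ref. 1 have $16$ features and about $140$ records per source. For continuously distributed data of this shape, with $n=47$ training records, Theorem 1 shows that $48$ exact reports suffice when the ratio is known. With completely unknown generic weights, $51$ suffice. These figures are evaluations of the theorem, not experimental results.

## 4. Conclusion

Keeping records at the source does not prevent their disclosure through the hyperparameter search. About one flattened fit per record determines the training set, and the critical precision for output reconstruction is $n\log_2n/\nu$ bits. Coarser rounding prevents wholesale reconstruction, although it does not guarantee privacy for an individual record.

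Two questions remain open. Theorem 1 proves identifiability only, and we do not have an efficient algorithm for unknown features when the flattening exponent is the sole hyperparameter. Also, Theorem 3 leaves a gap between $2/(p+3)$ and $2/\nu$, and its lower bound does not exclude reconstruction to a coarser accuracy.

## Appendix A

In A1–A3 we use Assumptions 1 and 2. Call $\xi$ *regular* if:

- any $p$ of the $a_i$ are linearly independent;
- no model fits $p+1$ records exactly;
- the differences $\ell_i-\ell_1$, $i\ge2$, are linearly independent over $\mathbb Q$, and their derivative in $\alpha$ has rank $q$.

The other parameters lie in countably many zero sets of nonzero analytic functions, so they form a null set.

For regular $\xi$ and weights $w\ge0$ with at least $p$ positive entries, let $\omega[w]$ be the weighted fit. It is the unique solution of
$$\sum_i w_i\psi(y_i-a_i^\top\omega)a_i=0.\tag{3}$$
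The Hessian is positive definite. By the implicit function theorem, $\omega[w]$ is continuous in $w$ and analytic for $w>0$. It is unchanged when $w$ is rescaled.

### A1. Lemma 1

*Two regular parameters with the same function $\omega:\mathbb R\to\mathbb R^p$ have the same records, up to order.*

**Proof.** Order the records so that $\ell_1>\dots>\ell_n$. Below, $s,s'\le p<i$. Let $v$ be the exact fit to the first $p$ records, and let $u_1,\dots,u_p$ be the basis dual to $a_1,\dots,a_p$. By regularity, $\kappa_{is}=a_i^\top u_s$ and $e_i=y_i-a_i^\top v$ are nonzero.

Write $\omega=v+\sum_s\zeta_su_s$ and $\pi_{is}=w_i/w_s$. Then (3) becomes
$$\psi(-\zeta_s)+\sum_{i>p}\pi_{is}\kappa_{is}\,\psi\Big(e_i-\sum_{s'}\kappa_{is'}\zeta_{s'}\Big)=0,\qquad s\le p.$$
The analytic implicit function theorem gives a power series, absolutely convergent for small $\pi$, of the form
$$\omega[w]=v+\sum_{i,s}\pi_{is}c_{is}+O(|\pi|^2),\qquad c_{is}=\frac{\kappa_{is}\psi(e_i)}{\psi'(0)}\,u_s\ne0.\tag{4}$$
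Substitute $\pi_{is}=e^{-\gamma_{is}t}$, where $\gamma_{is}=\ell_s-\ell_i>0$. For large $t$, this gives
$$\omega(t)=v+\sum_{\gamma\in\Gamma}c_\gamma e^{-\gamma t},\qquad c_\gamma\ne0,$$
where $\Gamma$ is a locally finite set of sums of the $\gamma_{is}$. Taking successive leading terms as $t\to\infty$ determines $v$, $\Gamma$ and every $c_\gamma$.

By rational independence, the $\gamma_{is}$ are distinct. None is a sum of two or more of them, because the total coefficient of $\ell_1,\dots,\ell_p$ counts the summands. Hence $c_{\gamma_{is}}=c_{is}$, and the $\gamma_{is}$ are precisely the elements of $\Gamma$ that are not sums of two or more elements of $\Gamma$.

Their coefficients reveal the $p$ lines $\mathbb Ru_s$. The vector $a_s$ is the unique vector with first entry one that is orthogonal to the other $p-1$ lines, and $y_s=a_s^\top v$. On each line, the exponents in increasing order correspond to $i=p+1,\dots,n$. We can therefore compute
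$$\psi'(0)\sum_s(a_s^\top c_{is})a_s=\psi(e_i)a_i .$$
The first entry gives $\psi(e_i)$, and hence $a_i$, $e_i$ and $y_i=e_i+a_i^\top v$. ∎

### A2. Lemma 2

*Write $\Phi_{\mathbf t}(\xi)=(\omega(t_1),\dots,\omega(t_m))$, and let $\xi$ be regular. For almost every $\mathbf t$, the derivative of $\Phi_{\mathbf t}$ at $\xi$ is injective if $m\ge m_0$, and its partial derivative in $\alpha$ is injective if $m\ge\lceil q/p\rceil$.*

**Proof.** For a variation $\dot\xi$, put
$$J(w,t)\dot\xi=\sum_i w_i\Big[\psi(e_i)\dot a_i+\psi'(e_i)\big(\dot y_i-\dot a_i^\top\omega[w]\big)a_i+t\,\dot\ell_i\,\psi(e_i)a_i\Big],$$
where now $e_i=y_i-a_i^\top\omega[w]$. Differentiating (3) shows that the variation of $\omega(t)$ vanishes exactly when $J(e^{t\ell},t)\dot\xi=0$. We first choose $w$ and $t$ freely, and then return to the curve $w=e^{t\ell}$.

*Step 1: $n$ choices determine the variation of the records.* Let $w=1_S$ with $|S|=p$. The residuals on $S$ vanish, so $J(1_S,1)\dot\xi=0$ means
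$$\dot y_i-\dot a_i^\top\omega[1_S]=0\qquad\text{for all }i\in S.$$
Impose this for the $n$ cyclic intervals of length $p$. Record $i$ belongs to the intervals $S_j=\{i-p+j,\dots,i+j-1\}$, $j=1,\dots,p$.

For $j\ge2$, the residual of record $i+j-1$ vanishes at the fits to $S_j,\dots,S_p$ but not at the fit to $S_{j-1}$. The $p$ fits are therefore affinely independent, and their affine span is the hyperplane $a_i^\top\omega=y_i$. It follows that $(\dot a_i,\dot y_i)$ is a multiple of $(a_i,y_i)$. Its first entry is zero, so it vanishes.

*Step 2: $\lceil q/p\rceil$ choices determine the variation of $\alpha$.* Suppose that the records do not vary, and let $|S|=p+1$. The vectors $a_i$, $i\in S$, satisfy one linear relation up to scale, and all its coefficients are nonzero. By (3) and regularity, this relation is $\sum_S\psi(e_i)a_i=0$. Thus $J(1_S,1)\dot\xi=0$ forces $\dot\ell_i$ to be constant on $S$.

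Choose $q$ indices for which the gradients $\nabla_\alpha(\ell_i-\ell_1)$ are independent. Cover them by $\lceil q/p\rceil$ sets of size $p+1$, each containing the index $1$. These sets force $\dot\alpha=0$.

*Step 3: return to the curve.* Stack the matrices $J$ from both steps. Some maximal minor is nonzero, and by continuity it stays nonzero when all weights are made slightly positive. Regard it as a function $F(w,t)$ of one pair, with the other pairs fixed. This function is analytic for $w>0$, homogeneous in $w$, polynomial in $t$, and not identically zero.

By (4), on the open set where the $\pi_{is}$ are small it has an absolutely convergent expansion
$$F(w,t)=\sum_{\mu}P_\mu(t)w^\mu .$$
Here the $\mu\in\mathbb Z^n$ have a common coordinate sum, and the polynomials $P_\mu$ have bounded degree and are not all zero. The numbers $\mu^\top\ell$ are distinct by regularity, and only finitely many exceed any given level. The nonzero term with the largest $\mu^\top\ell$ therefore dominates $F(e^{t\ell},t)$ as $t\to\infty$. Hence $F(e^{t\ell},t)\ne0$ for some $t$.

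Replacing the pairs one at a time shows that the minor, evaluated on the curve, is a nonzero analytic function of $\mathbf t\in\mathbb R^{m_0}$. It is thus nonzero almost everywhere. The same argument using only Step 2 proves the second claim. ∎

### A3. Proof of Theorem 1

Let $N=np+q$ be the dimension of $\xi$.

(i) By analyticity, the ranks of the full and partial derivatives of $\Phi_{\mathbf t}$ are locally constant at almost every $(\xi,\mathbf t)$. If $m<n$, hold $\alpha$ fixed. Since $mp<np$, the constant rank theorem gives a curve of different training sets with the same reports.

If $n\le m<m_0$, then $mp<N$, so the fibre through $\xi$ contains a curve with nonzero velocity. Since $m\ge n>q$, Lemma 2 shows that this velocity cannot lie in the $\alpha$ direction alone. The records therefore vary along the curve.

(ii) By Lemma 2 and Fubini's theorem, for almost every $\mathbf t\in[0,1]^{m_0}$ there is a null set $\mathcal N$ outside which $\xi$ is regular and $\Phi_{\mathbf t}$ has an injective derivative. Since $\Phi_{\mathbf t}$ is locally Lipschitz, $\Phi_{\mathbf t}(\mathcal N)$ has zero $N$-dimensional Hausdorff measure.

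Near each point outside $\mathcal N$, the map is bi-Lipschitz onto its image. Countably many such neighborhoods cover the complement of $\mathcal N$, so $\Phi_{\mathbf t}^{-1}(\Phi_{\mathbf t}(\mathcal N))$ is also null. For every other $\xi$, the entire fibre avoids $\mathcal N$. All its points are therefore regular and isolated.

Here $\Phi_{\mathbf t}$ is defined on the open set where the $a_i$ span $\mathbb R^p$, which is exactly where the fits are unique.

(iii) The fibre in (ii) is countable. By Lemma 1, each of its points whose records differ from those of $\xi$ has a different analytic function $\omega(\cdot)$. This function agrees with that of $\xi$ at only finitely many points of $[0,1]$. All but countably many choices of $t_{m_0+1}$ therefore exclude every such point. The exceptional set of $(\xi,\mathbf t)$ is a projection of a Borel set and hence Lebesgue measurable, so Fubini's theorem completes the proof. ∎

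### A4. Lemma 3

From now on we use Assumptions 3 and 4. The positive constants $c,C$ do not depend on $n$ and may change from line to line. Let $V_k$ be the $n\times k\nu$ matrix with rows
$$R_i=(\bar a_i^\top,\ \ell_i\bar a_i^\top,\ \dots,\ \ell_i^{k-1}\bar a_i^\top).$$

*With high probability, the following hold.*

(i) *Let the nodes $s_i$ be either the $\ell_i$ or the exponents of the standard grid. They are separated by at least $e^{-Cn}$. For every subset $S$, the Vandermonde matrix $(s_i^j)_{i\in S,\,0\le j<|S|}$ has an inverse of norm at most $e^{Cn}$.*

(ii) *For a given $2\le k\le n+1$ and $n'=\min(n,k\nu-1)$, the $n'$th largest singular value of $V_k$ is at least $e^{-Cn}$.*

**Proof.** (i) For a small $\theta'>0$, we have $\sup_s\mathbb E\min(1,|s_1-s|)^{-\theta'}\le C$. Conditioning on $s_i$, Markov's inequality and a union bound give
$$\prod_{j\ne i}\min(1,|s_i-s_j|)\ge e^{-Cn}\qquad\text{for all }i.$$
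This bounds from below both the gaps and the denominator of every Lagrange basis polynomial on every subset. The numerators have coefficients at most $e^{Cn}$.

(ii) Keep the first $n'$ rows. Identify $Q\in\mathbb R^{k\nu}$ with an $\mathbb R^\nu$-valued polynomial of degree less than $k$, so that $R_iQ=\bar a_i^\top Q(\ell_i)$.

Among the unit vectors annihilated by all retained rows other than $R_i$, choose $Q_i$ to maximize $|Q_i(\ell_i)|$. This choice depends only on $\ell_i$ and the other records. Assumption 4 and a union bound show that, with probability at least $1-Cne^{-\theta n}$,
$$|R_iQ_i|\ge e^{-n}|Q_i(\ell_i)|\qquad\text{for all }i\le n'.$$

Since $n'<k\nu$, some unit vector $Q$ is annihilated by all retained rows. By (i), $|Q(\ell_i)|\ge e^{-Cn}$ outside a set $S$ of at most $k-1$ indices. As $|Q_i(\ell_i)|\ge|Q(\ell_i)|$, we obtain $|R_iQ_i|\ge e^{-Cn}$ for $i\notin S$.

Now take $u\in\mathbb R^{n'}$ and put $\zeta=|\sum_iu_iR_i|$. Applying this sum to $Q_i$ gives $|u_i|\le e^{Cn}\zeta$ for $i\notin S$. Since $|R_i|\le e^{Cn}$, it follows that $|\sum_Su_iR_i|\le e^{Cn}\zeta$. The intercept coordinates of the last sum are $\sum_Su_i\ell_i^j$, so (i) gives $|u_i|\le e^{Cn}\zeta$ on $S$ as well. ∎

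### A5. Proof of Theorem 2

With high probability, $cI\preceq A(t)\preceq CI$ for all $t\in[0,2]$, and $n^{-1}\sum_i|y_i|\le C$. Put
$$[A_j,B_j]=nM^{(j)}(0)=\sum_i\ell_i^ja_i[a_i^\top,y_i].$$
For $k=O(n)$, the Taylor polynomial $M^{<k}$ of degree less than $k$ then satisfies
$$\sup_{0\le t\le1}\|M(t)-M^{<k}(t)\|\le e^{Cn}/k!.\tag{5}$$

(i) Fix $\tau>\beta$ and let $k=\lceil\tau n\rceil$. Define $\tilde\omega$ by (1) with $M^{<k}$ in place of $M$. By (5), uniformly in $(t,\lambda)$,
$$|\omega-\tilde\omega|\le\Delta:=e^{Cn}/k!=n^{-(\tau+o(1))n}.$$
Condition on the grid and on features for which the bounds on $A$ hold. Then $\omega(t,\lambda)$ is Gaussian with covariance
$$n^{-1}(A(t)+\lambda I)^{-1}A(2t)(A(t)+\lambda I)^{-1}\succeq(c/n)I.$$
A unimodal density $\varphi$ satisfies $\sum_{j\in\mathbb Z}\varphi(s+j2^{-b})\le2^b+\max\varphi$. Each coordinate is therefore within $\Delta$ of a rounding boundary with probability at most $2\Delta(2^b+C\sqrt n)$. A union bound over at most $pe^n$ coordinates shows that, with high probability,
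$$\text{every report equals the rounded value of }\tilde\omega.\tag{6}$$

Given the features, $\tilde\omega$ depends on $y$ only through $V_{k+1}^\top y$. This also holds for affine $g$, because the deleted feature is a linear combination of $\ell_i$ and the entries of $\bar a_i$. Thus $\hat y$ agrees with high probability with an estimate $\tilde y$ that sees only the projection of $\varepsilon$ on a subspace of dimension at most $(k+1)\nu$.

The orthogonal component of $\varepsilon$ is an independent standard Gaussian vector. Hence $|\tilde y-y|^2$ stochastically dominates a chi-square variable with $(n-(k+1)\nu)_+$ degrees of freedom. Apply the law of large numbers and let $\tau\downarrow\beta$.

(ii) If $\beta=0$, take $\hat y_i=f(x_i)$. Otherwise, the target computes $A(t)\hat\omega(t,0)$, which is within $C2^{-b}$ of $B(t)$. It interpolates these values at $3n$ exponents. By (5) and Lemma 3(i), the derivatives of the interpolant determine each $B_j$, $j<3n$, within
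$$j!\,e^{Cn}\big(2^{-b}+n^{-3n}\big).\tag{7}$$
Fix $0<\tau<\beta$ and let $k=\min(\lceil\tau n\rceil,\lfloor n/\nu\rfloor+1)$. For $j<k$, the bound (7) is at most $n^{-cn}$. Since $f$ is known, the target knows $V_k^\top\varepsilon$ within $n^{-cn}$.

By Lemma 3(ii), it obtains within $e^{Cn}n^{-cn}$ the projection of $\varepsilon$ on the top $n'$ left singular vectors of $V_k$. It adds this estimate to $(f(x_i))_i$. The remaining component of $\varepsilon$ has a chi-square squared norm with $n-n'$ degrees of freedom, so the normalized error tends to $(1-\nu\tau)_+$.

Letting $\tau\uparrow\beta$ sufficiently slowly proves the first claim. If $\beta>1/\nu$, fix $\tau\in(1/\nu,\beta)$ instead. Then $n'=n$, which proves the second. ∎

### A6. Lemma 4

*Let $\Psi:\mathbb R^N\to\mathbb R^{N'}$ be a polynomial map of degree at most $D\ge1$, where $1\le N'<N$. Let $F:\mathbb R^{N'}\to\mathbb R^N$ be measurable and $0<\delta<1/2$. The set of $z\in[0,1]^N$ for which every coordinate of $z$ is within $\delta$ of some coordinate of $F(\Psi(z))$ has volume at most $CN^6D^2\delta\log(1/\delta)$, where $C$ is absolute.*

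**Proof.** Choose a maximal set of components of $\Psi$ whose gradients are generically independent. Add coordinate functions to obtain $N-1$ polynomials $P_j$ with generically independent gradients. Define $v$ by
$$v\cdot u=\det(\nabla P_1,\dots,\nabla P_{N-1},u).$$
This is a nonzero polynomial vector field of degree at most $D'=ND$. It is orthogonal to the gradient of every component of $\Psi$, and it is divergence-free by equality of mixed partial derivatives. Scale it so that the maximum of $\max_i|v_i|$ on the cube is one.

The inequality of Brudnyi and Ganzburg [18] states that a polynomial $P$ of degree at most $D'$ satisfies
$$\max_{[0,1]^N}|P|\le(4N/\operatorname{vol}S)^{D'}\sup_S|P|$$
for every $S\subset[0,1]^N$ of positive volume. With $\eta=\delta^{D'}$, it gives $\operatorname{vol}\{|v|<\eta\}\le4N\delta$.

Approximating $F$ in probability under the law of $\Psi(z)$, we may assume that $F$ is smooth, provided that we replace the tolerance by $2\delta$. Let $G$ be the resulting set. Choose a smooth nondecreasing $\phi$ with $|\phi|\le3\delta$ and $\phi'=1$ on $[-2\delta,2\delta]$. Put
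$$h_i(z)=\sum_{l=1}^N\phi\big(z_i-F_l(\Psi(z))\big),\qquad \chi_i=\frac{v_i}{|v|^2+\eta^2}.$$
Then $v\cdot\nabla h_i=v_i\sum_l\phi'(z_i-F_l(\Psi(z)))$. Consequently, $\sum_i\chi_i\,v\cdot\nabla h_i$ is nonnegative everywhere and at least $1/2$ on $G\cap\{|v|\ge\eta\}$.

We have $|h_i|\le3N\delta$ and $|\chi_i||v|\le1$, and the boundary of the cube has area $2N$. The divergence theorem therefore gives
$$\tfrac12\operatorname{vol}\big(G\cap\{|v|\ge\eta\}\big)\le3N\delta\sum_i\Big(2N+\int|v\cdot\nabla\chi_i|\Big).$$
Direct differentiation shows that
$$|v\cdot\nabla\chi_i|\le3\sum_{j,l}\frac{|\partial_jv_l|}{(v_l^2+\eta^2)^{1/2}}.$$
On each segment of the cube parallel to the $j$th axis, $v_l$ has at most $D'$ monotone pieces and takes values in $[-1,1]$. Each summand thus has integral at most $2D'\operatorname{arsinh}(1/\eta)\le CD'^2\log(1/\delta)$. Combining the bounds proves the lemma. ∎

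### A7. Proof of Theorem 3

(i) *Recovery of $M(t)$.* Let $U(t)$ be the unrounded version of $\hat U(t)$, and put $\mathcal K(A,B)=\det[B,AB,\dots,A^{p-1}B]$. In an eigenbasis of $A(t)$, Cauchy's determinant formula gives
$$|\det U(t)|=\frac{|\mathcal K(A(t),B(t))|\prod_{l<l'}|\lambda_l-\lambda_{l'}|}{\prod_l\det(A(t)+\lambda_lI)}\ge c\,|\mathcal K(A(t),B(t))|.$$

Fix $t$. The pair $(A(t),B(t))$ is an average of i.i.d. vectors with finite variance. Because $(x_1,y_1)$ has a density, their support linearly spans the space of all pairs consisting of a symmetric matrix and a vector. Its affine hull is thus the whole space or a hyperplane missing the origin. The nonzero homogeneous polynomial $\mathcal K$ does not vanish identically on either.

Expand $\mathcal K$ within this hull at the mean, and let $j\ge0$ be the lowest degree that occurs. By the central limit theorem, $n^{j/2}\mathcal K(A(t),B(t))$ converges in law to a nonzero polynomial of a nondegenerate Gaussian vector. The limit is almost surely nonzero, so $\mathbb P(|\det U(t)|<e^{-n})\to0$.

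By dominated convergence in $t$ and Markov's inequality, with high probability at least $3n$ of the $4n$ exponents satisfy $|\det U(t)|\ge e^{-n}$. Also $\|U(t)\|\le C$ uniformly, so rounding changes each determinant by at most $C2^{-b}$. The exponents kept in Step 1 therefore satisfy $\|\hat U(t)^{-1}\|\le e^{Cn}$. By (2), Step 2 has error at most $e^{Cn}2^{-b}$.

*Recovery of the moments.* The bound (7) now applies to $[\hat A_j,\hat B_j]$. Since $(2k)!=n^{(2/\nu+o(1))n}$ and $2/\nu<\min(\beta,3)$, this bound is at most $n^{-cn}$ for all $j<2k$.

Let $W$ have rows $(a_i^\top,\ell_ia_i^\top,\dots,\ell_i^{k-1}a_i^\top)$, let $Z$ have rows $(a_i^\top,y_i)$, and let $L=\operatorname{diag}(\ell_i)$. Write $\approx$ for equality up to $e^{Cn}n^{-cn}$. Then
$$\hat H_0\approx W^\top W,\qquad \hat H_1\approx W^\top LW,\qquad \hat T\approx W^\top Z.$$

*Recovery of the records.* The matrix $W$ contains the columns of $V_k$, and $k\nu>n$. Lemma 3(ii) and Weyl's inequality give $\|E\|\le e^{Cn}$. The square matrix $WE$ satisfies $(WE)^\top WE\approx I$, so its polar decomposition gives $WE\approx O$ for an orthogonal matrix $O$. Hence
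$$E^\top\hat H_1E\approx O^\top LO,\qquad E^\top\hat T\approx O^\top Z.$$
By Lemma 3(i), the eigenvalues of $L$ are separated by at least $e^{-Cn}$. The Davis–Kahan bound shows that, after reordering, $o_i^\top$ is approximately plus or minus the $i$th row of $O$. Thus
$$o_i^\top E^\top\hat T\approx\pm(1,x_i,y_i).$$
Division by the first entry removes the sign, and decreasing $c$ absorbs the factor $e^{Cn}$.

(ii) Fix $\tau\in(\beta,2/(p+3))$ and let $k=\lceil\tau n\rceil$. Let $z\in\mathbb R^{np}$ list the records. By (6), with high probability the reports equal a function of the grid and of
$$\Psi(z)=([A_j,B_j])_{j<k}.$$
Since each $A_j$ is symmetric, $\Psi$ has at most $kp(p+3)/2<np$ distinct components for large $n$. They are polynomials of degree $O(n)$.

With high probability, $z\in[-\log n,\log n]^{np}$, and the density of $z$ is at most $C^n$. Recovery up to order implies that every coordinate of $z$ is within $n^{-cn}$ of one of the $np$ output numbers. Condition on the grid and on any randomness of the procedure, rescale the cube, and apply Lemma 4. The probability of recovery is at most
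$$o(1)+C^n(2\log n)^{np}\,n^{C}\,n^{-cn},$$
which tends to zero. ∎
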